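\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\sX}{\mathsf X}
\newcommand{\sA}{\mathsf A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}
\sloppy

\title{Risk-sensitive Mean-field Games over All Horizons:\\ A Sharp Threshold under Minorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
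\maketitle

\begin{abstract}
We study discrete-time $N$-agent games of mean-field type with exponential utility, risk factor $\lambda\in\R$, and discount factor $\beta\in(0,1]$, where $\beta=1$ stands for the long-run average cost. The state space is Polish, the action space is compact, and the costs are bounded. The data are continuous, uniformly so in the mean-field term, and the transition densities satisfy a minorization and a moment condition. No monotonicity, weak coupling, or stability of the population is assumed. The agents periodically solve a finite-horizon mean-field game from the current empirical distribution and follow one of its equilibria, selected by an arbitrary common rule. We prove that, with a suitable period, this is an approximate Nash equilibrium for the cost per stage, against fully informed deviations, as soon as $N$ and $N(|\lambda|+1-\beta)$ are large. Hence, for any fixed $\lambda\neq0$, one population size serves every discount factor and the average cost. For the latter, a finite list of Markov policies that does not depend on $N$ is enough. The threshold is sharp for this class of games: in a two-state example, an action that is strictly dominant in the mean-field game fails to be asymptotically Nash whenever $N(|\lambda|+1-\beta)$ stays bounded. In particular, the result is false for the risk-neutral average cost.
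\end{abstract}

\section{Introduction}

This paper is concerned with large stochastic games that are played for a long time by risk-sensitive agents. The agents interact through the empirical distribution of their states, which enters both the dynamics and the costs, and each evaluates its accumulated cost through an exponential utility. Mean-field game theory simplifies such a game in two ways: it treats the population as predictable, and it treats a single agent as unable to move the population. Both simplifications become doubtful when the horizon is long in relation to the number $N$ of agents. The population may eventually leave the predicted flow, and the small effects of one agent have time to add up.

Our purpose is to determine when mean-field equilibria nevertheless provide approximate Nash equilibria. The first difficulty is met by recomputing the equilibrium periodically from the observed population. For games whose transition densities satisfy a minorization and a moment condition, we show that the second difficulty is absent throughout the class exactly when
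\begin{equation}\label{threshold}
N\bigl(|\lambda|+1-\beta\bigr)\longrightarrow\infty .
\end{equation}
Here $\lambda$ is the risk factor, $\beta$ is the discount factor, and errors are measured per stage. For risk-neutral agents, \eqref{threshold} confines the effective horizon to $o(N)$. A risk factor of either sign that is large compared with $1/N$ removes every restriction on the horizon.

Mean-field games go back to \cite{HMC,LL} and, in discrete time, to \cite{JR}. The discounted problem on Polish spaces is treated in \cite{SBR18}, which names the average cost, the limit $\beta\to1$, and risk-sensitivity as further problems. Approximation results for the risk-neutral average cost rest on additional structure, typically transitions that do not depend on the mean-field term \cite{Saldi,Wiecek} or monotonicity \cite{CZ,TZ}. Without such structure, the policy of a mean-field equilibrium may have a Nash gap proportional to the horizon unless $N$ is exponential in the horizon \cite{YGH}.

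Risk-sensitive and robust mean-field games in continuous time are studied in \cite{TZB,MB,DL}, and other risk criteria in discrete time in \cite{BLP,CJ}. Our starting point is the work of Saldi, Ba\c{s}ar, and Raginsky \cite{SBR}. For fixed $\lambda>0$ and $\beta<1$, they prove that a mean-field equilibrium exists. If its policy is weakly continuous, they show that it is an approximate equilibrium against local Markov deviations for large $N$. The required $N$ depends on $\beta$, and it must do so (Proposition~\ref{prop:local}). We know of no approximation theorem in the literature for the risk-sensitive average cost in general nonlinear models with coupled dynamics.

The reason behind \eqref{threshold} can be seen from the duality between exponential utility and relative entropy, discussed in \cite[Remark~2]{SBR}. A risk-averse agent evaluates its cost as if an adversary could distort the law of the population, with an entropy budget of order $\lambda$ per stage. Because the empirical distribution is anonymous, the agent's own deviations distort this law by only $O(1/N)$ per stage, however the others react to what they see. When $\lambda\gg1/N$, the agent's influence is negligible next to the distortions it already takes into account. This is so even on horizons over which a deviation makes the law of the population nearly singular to the original one.

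Several ingredients are borrowed. Receding horizons appear in mean-field games in \cite{DHL}. Bounds on individual influence under noisy monitoring are classical \cite{Green,FLP}, and their interplay with discounting is studied in \cite{SW}. Pai, Roth, and Ullman \cite{PRU} express such bounds through differential privacy, with an error that grows like $1/(1-\beta)$. Lemma~\ref{lem:shuffle} below is a form of privacy amplification by shuffling \cite{BBGN,FMT,GDDSK}. Lemma~\ref{lem:holder}(a) is a variant of the R\'enyi bounds of \cite{ACD}, and Lemma~\ref{lem:span} follows the span method of \cite{DMS}. The new step is to combine these with a change of measure that removes the agent's own trajectory from its exponential cost, so that the error per stage does not grow with the horizon.

Section~\ref{sec:model} describes the finite game. Section~\ref{sec:mfg} introduces re-solving policies and states the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:sharp} shows that neither \eqref{threshold} nor the observation of the population can be dropped. Section~\ref{sec:conc} concludes.

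\smallskip
\noindent\textbf{Notation.} For a Polish space $\mathsf E$, $\cP(\mathsf E)$ is the set of Borel probability measures with the weak topology. We write $\nu(f)=\int f\,d\nu$, $\osc f=\sup f-\inf f$, and $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$. The metric $d_{BL}(\mu,\nu)$ is the supremum of $|\mu(f)-\nu(f)|$ over $1$-Lipschitz $f$ with $|f|\le1$. For a bounded random variable $Y$, put
\[
\cE^P_\lambda[Y]\coloneqq\frac1\lambda\log E^P\bigl[e^{\lambda Y}\bigr]\quad(\lambda\ne0),\qquad \cE_0^P[Y]\coloneqq E^P[Y].
\]
This functional is nondecreasing in $Y$ and in $\lambda$, commutes with the addition of constants, and has the tower property. Also, $\cE_\lambda[bY]=b\,\cE_{b\lambda}[Y]$ for $b\in\R$. For an integer $r\ge2$, put $\Phi_r(P,Q)\coloneqq\int(dP/dQ)^r\,dQ$, with value $\infty$ unless $P\ll Q$. Like every $f$-divergence, $\Phi_r$ is jointly convex and does not increase when one map is applied to both measures.

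\section{Finite Player Game Model}\label{sec:model}

The model is that of \cite{SBR}, with better informed agents and a wider range of parameters. It consists of Polish spaces $\sX$ and $\sA$, a transition kernel $p:\sX\times\sA\times\cP(\sX)\to\cP(\sX)$, and a one-stage cost $c:\sX\times\sA\times\cP(\sX)\to[0,K]$, where $K>0$. Agent $i\in\{1,\dots,N\}$ has state $x_i(t)$ and action $a_i(t)$. The configuration is $\bx(t)=(x_1(t),\dots,x_N(t))$, and $e_t\in\cP(\sX)$ is its empirical distribution. The law of $\bx(0)$ is arbitrary.

Let $\cF_t$ be generated by the states of all agents up to time $t$ and their actions up to time $t-1$. A \emph{policy} of an agent is a sequence of stochastic kernels on $\sA$ given this complete history. Given $\cF_t$, the agents draw their actions independently. Given $\cF_t$ and these actions, the next states are independent, with
\[
x_i(t+1)\sim p(\,\cdot\,|x_i(t),a_i(t),e_t).
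\]
A policy of Agent $i$ is \emph{public} if at time $t$ it uses only $x_i(t)$ and $e_0,\dots,e_t$. It is \emph{local Markov} if at time $t$ it uses only $x_i(t)$.

We consider profiles in which all agents use one public policy $\pi$. Since the initial law is arbitrary, it is enough to examine Agent~1. For $\lambda\in\R$ and $\beta\in(0,1]$, let
\[
S_T\coloneqq\sum_{t<T}\beta^tc(x_1(t),a_1(t),e_t),\qquad H_T\coloneqq\sum_{t<T}\beta^t .
\]
A superscript $\sigma$ means that Agent~1 uses $\sigma$ and the others use $\pi$. The cost per stage is
\[
J(\sigma)\coloneqq\limsup_{T\to\infty}\frac{\cE^\sigma_\lambda[S_T]}{H_T}\in[0,K].
\]
For $\beta<1$ this is $(1-\beta)\cE_\lambda^\sigma[S_\infty]$, that is, the logarithmic cost of \cite{SBR} multiplied by $1-\beta$. For $\beta=1$ it is the risk-sensitive average cost.

\begin{definition}
The public policy $\pi$ is an \emph{$\eps$-Nash equilibrium} if $J(\pi)\le J(\sigma)+\eps$ for every policy $\sigma$ and every law of $\bx(0)$.
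\end{definition}

\section{Mean-field games and re-solving policies}\label{sec:mfg}

We work under the following conditions.

\begin{assumption}\label{as}\leavevmode
\begin{itemize}
\item[(a)] $\sA$ is compact, $c$ is continuous, and $p$ is weakly continuous.
\item[(b)] As $u\downarrow0$,
\[
\omega(u)\coloneqq\sup_{x,a}\ \sup_{d_{BL}(\mu,\nu)\le u}\Bigl\{|c(x,a,\mu)-c(x,a,\nu)|+\|p(\cdot|x,a,\mu)-p(\cdot|x,a,\nu)\|\Bigr\}\to0 .
\]
\item[(c)] There are $\rho\in\cP(\sX)$, $\delta\in(0,1)$, and finite constants $M_2,M_3,\dots$ such that every $p(\cdot|x,a,\mu)$ has a density $q$ with respect to $\rho$ satisfying $q\ge\delta$ and $\|q\|_{L^r(\rho)}\le M_r$ for all integers $r\ge2$.
\end{itemize}
\end{assumption}

\begin{remark}
Conditions (a) and (b) are among those of \cite{SBR}. Condition (c) is additional. It holds when $\sX$ is finite and all transition probabilities are positive. It also holds for $x(t+1)=f(x(t),a(t),e_t)+w(t)$ on $\R^d$, with standard Gaussian noise and $|f|\le b$. Indeed, if $\rho(dy)$ is proportional to $e^{-(|y|+b)^2/2}dy$, then $\delta\le q(y)\le\delta e^{2b|y|+b^2/2}$ for a suitable $\delta$. Condition (c) makes an individual forget its own state. The population may still have several attractors or be unstable.
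\end{remark}

For $b\ge0$, let $\cD_b$ be the convex set of probability measures with a $\rho$-density $q$ such that $q\ge e^{-b}\delta$ and $\|q\|_{L^r(\rho)}\le e^bM_r$ for all $r$. Every mixture of transition laws lies in $\cD_0$.

We now define the mean-field game with $L$ stages, risk factor $\theta$, discount factor $\beta$, and initial distribution $m$. A \emph{plan} is a tuple $\gamma=(\gamma_0,\dots,\gamma_{L-1})$ of stochastic kernels on $\sA$ given $\sX$. It generates the flow
\begin{equation}\label{flow}
\mu_0=m,\qquad\mu_{s+1}=\iint p(\,\cdot\,|x,a,\mu_s)\,\gamma_s(da|x)\,\mu_s(dx).
\end{equation}
Against this flow, the optimal values $V^*_s$ and the values $V^\gamma_s$ of the plan are given by $V^*_L=V^\gamma_L=0$ and, for $\bullet\in\{*,\gamma\}$,
\begin{equation}\label{dp}
\begin{gathered}
Q^\bullet_s(x,a)=\beta^sc(x,a,\mu_s)+\cE_\theta^{p(\cdot|x,a,\mu_s)}[V^\bullet_{s+1}],\\
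V_s^*(x)=\min_{a\in\sA}Q_s^*(x,a),\qquad V_s^\gamma(x)=\cE_\theta^{\gamma_s(\cdot|x)}[Q_s^\gamma(x,\cdot)].
\end{gathered}
\end{equation}
The plan is an \emph{$\eta$-equilibrium at $m$} if $V_0^\gamma\le V_0^*+\eta H_L$ on $\sX$. For $\eta=0$, the plan and its flow form a mean-field equilibrium. A family of plans is called Borel if its kernels are jointly Borel in the state and the parameter.

\begin{proposition}\label{prop:exist}
Let Assumption~\ref{as} hold, and fix $L$, $\theta\in\R$, and $\beta\in(0,1]$.
\begin{itemize}
\item[(a)] There is a Borel family $(\gamma^m)_{m\in\cP(\sX)}$ in which $\gamma^m$ is a $0$-equilibrium at $m$.
\item[(b)] If $\beta=1$ and $L\ge2$, there is a Borel family with only finitely many distinct members in which $\gamma^m$ is a $(2B/L)$-equilibrium at $m$. Here $B$ is the constant of Lemma~\ref{lem:span}, which depends only on $K,\delta,M_2$.
\end{itemize}
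\end{proposition}

The proof is in Appendix~\ref{app:exist}. We use these plans in the finite game as follows.

\begin{definition}
A \emph{block policy} with period $L$ is a public policy of the following form. At time $kL$ a plan $\gamma^k$ is selected as a Borel function of $e_0,\dots,e_{kL}$. At time $t=kL+s$, $0\le s<L$, Agent $i$ draws its action from $\gamma^k_s(\cdot|x_i(t))$.

The policy is \emph{$(L,\eta)$-re-solving} if each $\gamma^k$ is an $\eta$-equilibrium at $e_{kL}$ for the risk factor $\theta=\lambda\beta^{kL}$.
\end{definition}

To obtain a statement that is also uniform over very large risk factors, we use period one as long as the current risk factor exceeds a cutoff $\Lambda$. Let $t_0=\inf\{t\ge0:|\lambda|\beta^t\le\Lambda\}$. Under an \emph{$(L,\eta,\Lambda)$-re-solving policy}, each agent applies a common Borel minimizer of $c(x_i(t),\cdot,e_t)$ at times $t<t_0$. At $t_0$ the clock is reset, and the agents follow an $(L,\eta)$-re-solving policy for the risk factor $\lambda\beta^{t_0}$. If $|\lambda|\le\Lambda$, the cutoff plays no role.

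\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold and let $\eps>0$. There are $L_0$ and $\Lambda_0$ such that, for every $L\ge L_0$ and $\Lambda\ge\Lambda_0$, there is $R<\infty$ with the following property. If $\lambda\in\R$, $\beta\in(0,1]$, $\eta\ge0$, and
\[
N\ge R,\qquad N\bigl(|\lambda|+1-\beta\bigr)\ge R,
\]
then every $(L,\eta,\Lambda)$-re-solving policy $\pi$ is an $(\eta+\eps)$-Nash equilibrium. If $\beta=1$, then moreover
\[
\cE_\lambda^\pi[S_T]\le\cE_\lambda^\sigma[S_T]+(\eta+\eps)T\quad\text{for every policy $\sigma$ and every $T\ge R$.}
\]
\end{theorem}

Neither the plans nor the rule that selects them need be continuous.

\begin{corollary}\label{cor:avg}
Let Assumption~\ref{as} hold, and let $\lambda\ne0$, $\beta=1$, and $\eps>0$. There are $L$, $N_0$, and a finite Borel partition of $\cP(\sX)$, with one plan for each cell, with the following property. For all $N\ge N_0$, following in block $k$ the plan of the cell containing $e_{kL}$ is an $\eps$-Nash equilibrium, both for the average cost and for the cost per stage over every horizon $T\ge N_0$. The same holds from each date $kL$, whatever the preceding history.
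\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps/2$, with $\Lambda\ge\max(\Lambda_0,|\lambda|)$, and with $L\ge\max(L_0,4B/\eps,2)$, using the plans of Proposition~\ref{prop:exist}(b). Take $N_0\ge R\max(1,1/|\lambda|)$. The continuation of this policy from $kL$ is the policy itself.
\end{proof}

Thus, for the average cost, it suffices to broadcast a fixed number of bits every $L$ stages, however large the population and the horizon are.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Assumption~\ref{as} is in force throughout this section.

\subsection{Estimates for Risk-Sensitive Costs}

\begin{lemma}\label{lem:holder}
Let $r\ge2$ be an integer and let $\osc Y\le S$.
\begin{itemize}
\item[(a)] If $\lambda\ne0$ and both $\Phi_r(P,Q)$ and $\Phi_r(Q,P)$ are at most $e^D$, then
$\bigl|\cE^P_\lambda[Y]-\cE^Q_\lambda[Y]\bigr|\le S/r+D/(r|\lambda|)$.
\item[(b)] $\bigl|\cE^P_\lambda[Y]-\cE^Q_\lambda[Y]\bigr|\le Se^{|\lambda|S}\|P-Q\|$.
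\item[(c)] If $Z\ge0$ and $\osc(Y+Z)\le S$, then $0\le\cE^Q_\lambda[Y+Z]-\cE^Q_\lambda[Y]\le S/r+\cE^Q_{r|\lambda|}[Z]$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\lambda=0$, (b) and (c) are clear. The case $\lambda<0$ reduces to $\lambda>0$ on replacing $Y$ by $-Y$, or by $-Y-Z$ in (c). So let $\lambda>0$, and normalize $0\le Y\le S$. With $r'=r/(r-1)$, H\"older's inequality gives, for $U\ge0$,
\[
E^Q[Ue^{\lambda Y}]\le\|U\|_{L^r(Q)}\Bigl(e^{(r'-1)\lambda S}E^Q[e^{\lambda Y}]\Bigr)^{1/r'}\le\|U\|_{L^r(Q)}\,e^{\lambda S/r}E^Q[e^{\lambda Y}].
\]
Taking $U=dP/dQ$ and then exchanging $P$ and $Q$ proves (a). Taking $U=e^{\lambda Z}$ proves (c). For (b), note that $\osc e^{\lambda Y}\le\lambda Se^{\lambda S}$ and that $\log$ is $1$-Lipschitz on $[1,\infty)$.
\end{proof}

\begin{lemma}\label{lem:span}
There is $B>0$, depending only on $K,\delta,M_2$, such that the functions in \eqref{dp} always satisfy $\osc V_s^\bullet\le\osc Q_s^\bullet\le\beta^sB$.
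\end{lemma}

\begin{proof}
We first find $\alpha<1$ such that, for all $\theta\in\R$, all $\nu,\nu'\in\cD_0$, and all bounded $V$,
\begin{equation}\label{span}
\cE_\theta^\nu[V]-\cE_\theta^{\nu'}[V]\le\alpha\osc V .
\end{equation}
For $\theta=0$, any $\alpha\ge1-\delta$ will do. By symmetry, let $\theta>0$. Normalize $\inf V=0$, and put $z=\theta\osc V$ and $u=\rho(e^{\theta V})\ge1$. The minorization and the Cauchy--Schwarz inequality give, respectively,
\[
\frac{\nu(e^{\theta V})}{\nu'(e^{\theta V})}\le\frac{\delta u+(1-\delta)e^z}{\delta u+1-\delta}\le\delta+(1-\delta)e^z,
\qquad
\frac{\nu(e^{\theta V})}{\nu'(e^{\theta V})}\le\frac{M_2(e^zu)^{1/2}}{\delta u}\le\frac{M_2}{\delta}e^{z/2}.
\]
Let $\psi(z)$ be the logarithm of the smaller of the two final bounds. On $(0,\infty)$, the function $\psi(z)/z$ is continuous and less than $1$. Its limits at $0$ and $\infty$ are $1-\delta$ and $1/2$. Hence $\alpha=\sup_z\psi(z)/z<1$ satisfies \eqref{span}.

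It follows that $\osc Q_s^\bullet\le\beta^sK+\alpha\osc V^\bullet_{s+1}$. The values of $V_s^\bullet$ lie between the infimum and the supremum of $Q_s^\bullet$. Backward induction gives the claim with $B=K/(1-\alpha)$.
\end{proof}

\subsection{The Influence of a Single Agent}

The next lemma uses the decomposition behind privacy amplification by shuffling \cite{BBGN,FMT,GDDSK}. We include the proof because our densities may be unbounded.

\begin{lemma}\label{lem:shuffle}
Let $\nu_1',\nu_1,\dots,\nu_N\in\cD_b$. Let $\mathsf Q$ be the law of the empirical distribution of independent $Y_i\sim\nu_i$, and let $\mathsf Q'$ be the same law with $\nu_1'$ in place of $\nu_1$. Then $\Phi_r(\mathsf Q',\mathsf Q)\le1+C_{r,b}/N$, where $C_{r,b}$ depends only on $r,b,\delta,M_r$.
\end{lemma}

\begin{proof}
Put $\delta'=e^{-b}\delta$. For $i\ge2$, write $\nu_i=\delta'\rho+(1-\delta')\tilde\nu_i$, and generate $Y_i$ by first choosing one of the two components. Let $I$ consist of the index $1$ and the indices that choose $\rho$, and let $n=|I|$. Then $n-1$ is binomial with parameters $N-1$ and $\delta'$, so $E[1/n]\le1/(N\delta')$.

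The empirical distribution is a function of three objects: $I$, the values $(Y_i)_{i\notin I}$, and the values $(Y_i)_{i\in I}$ listed in uniformly random order. The joint law of the first two does not involve $\nu_1$. Given them, the third has density $G(y)=\frac1n\sum_{j\le n}q(y_j)\ge\delta'$ with respect to $\rho^{\otimes n}$, where $q=d\nu_1/d\rho$. Define $G'$ in the same way from $\nu_1'$. Then
\[
\Phi_r(\mathsf Q',\mathsf Q)\le E\int(G'/G)^r\,G\,d\rho^{\otimes n}.
\]
For $v\ge-1$ we have $(1+v)^r\le1+rv+2^r(v^2+|v|^r)$. Take $v=(G'-G)/G$. The linear term integrates to zero, so the integral is at most
\[
1+2^r(\delta')^{1-r}\int\bigl(|G'-G|^2+|G'-G|^r\bigr)\,d\rho^{\otimes n}.
\]
Under $\rho^{\otimes n}$, $G'-G$ is the mean of $n$ independent centered variables with $L^r$ norm at most $2e^bM_r$. By the Marcinkiewicz--Zygmund inequality, its $L^r$ norm is at most $e^bM_rn^{-1/2}$ times a constant depending on $r$. The last integral is therefore $O(1/n)$, and we average over $n$.
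\end{proof}

\begin{proposition}\label{prop:infl}
Fix a public policy $\pi$ and a deterministic $\bx(0)$. Let $\tilde P$ be a law of the history up to time $T$, started at $\bx(0)$, with the following properties. Given $\cF_t$, the next states are independent, those of Agents $2,\dots,N$ have the laws prescribed by $\pi$ and $p$, and that of Agent~1 has a law in $\cD_b$. If $Y$ is a function of $(e_0,\dots,e_T)$ with $\osc Y\le S$, then
\[
\bigl|\cE_\lambda^{\tilde P}[Y]-\cE_\lambda^\pi[Y]\bigr|\le\min\Bigl\{\frac Sr+\frac{C_{r,b}T}{N|\lambda|},\ Se^{|\lambda|S}\bigl(e^{C_{2,b}T/N}-1\bigr)^{1/2}\Bigr\}.
\]
The first entry is read as $\infty$ when $\lambda=0$.
\end{proposition}

\begin{proof}
If all agents use $\pi$, the law of $e_{t+1}$ given $\cF_t$ depends only on $e_0,\dots,e_t$ and, symmetrically, on $\bx(t)$. It is thus a kernel $\mathsf Q_t(\cdot|e_0,\dots,e_t)$. Under $\tilde P$, the law $\mathsf Q_t'$ of $e_{t+1}$ given $\cF_t$ differs from it only through the transition law of Agent~1. By Lemma~\ref{lem:shuffle}, both $\Phi_r(\mathsf Q_t',\mathsf Q_t)$ and $\Phi_r(\mathsf Q_t,\mathsf Q_t')$ are at most $1+C_{r,b}/N$.

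The $\tilde P$-law of $e_{t+1}$ given only $e_0,\dots,e_t$ is a mixture of such laws $\mathsf Q'_t$, all of which are compared with the same $\mathsf Q_t$. By convexity it obeys the same two bounds. Let $\tilde{\mathsf P}$ and $\mathsf P$ be the two laws of $(e_0,\dots,e_T)$. Their likelihood ratio is the product of the conditional likelihood ratios. Integrating backward in time gives
\[
\Phi_r(\tilde{\mathsf P},\mathsf P)\le e^{C_{r,b}T/N},\qquad\Phi_r(\mathsf P,\tilde{\mathsf P})\le e^{C_{r,b}T/N}.
\]
Now apply Lemma~\ref{lem:holder}(a) and (b), using $\|\tilde{\mathsf P}-\mathsf P\|\le(\Phi_2(\tilde{\mathsf P},\mathsf P)-1)^{1/2}$.
\end{proof}

\subsection{Reduction to Mean-Field Values}

The law of large numbers is needed only within one block.

\begin{lemma}\label{lem:lln}
For each $L$ there are numbers $\kappa_N\to0$ with the following property. If all agents follow one plan from a deterministic configuration, and $(\mu_s)$ is the flow \eqref{flow} with $m=e_0$, then $E\sum_{s<L}\omega(d_{BL}(e_s,\mu_s))\le\kappa_N$.
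\end{lemma}

The proof is in Appendix~\ref{app:lln}.

Proposition~\ref{prop:infl} does not apply to $S_T$, which depends on the agent's own states and actions. We replace $S_T$ by functions of the population alone. Fix a block policy $\pi$ and a deterministic $\bx(0)$. Let $\mu^k_s$, $Q_s^{k,\bullet}$, and $V_s^{k,\bullet}$ be given by \eqref{flow}--\eqref{dp} with plan $\gamma^k$, $m=e_{kL}$, and $\theta=\lambda\beta^{kL}$. For $T=nL$, define
\[
F_T^\bullet\coloneqq\sum_{k<n}\beta^{kL}\,V_0^{k,\bullet}(x_1(0))\in[0,KH_T].
\]
This is a function of the empirical distributions only.

\begin{theorem}\label{thm:red}
For all $L$, $\Lambda>0$, and $\eps>0$ there is $R$ with the following property. Let $|\lambda|\le\Lambda$ and $N(|\lambda|+1-\beta)\ge R$. Let $T=\infty$ if $\beta<1$, and let $T$ be any positive multiple of $L$ if $\beta=1$. Then, for every block policy $\pi$ with period $L$ and every deterministic $\bx(0)$,
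\begin{align}
\bigl|\cE_\lambda^\pi[S_T]-\cE_\lambda^\pi[F_T^\gamma]\bigr|&\le(B/L+\eps)H_T,\label{red1}\\
\bigl|\inf_\sigma\cE_\lambda^\sigma[S_T]-\cE_\lambda^\pi[F_T^*]\bigr|&\le(B/L+\eps)H_T.\label{red2}
\end{align}
\end{theorem}

Both $F_T^\gamma$ and $F_T^*$ are evaluated under the law in which nobody deviates. The theorem therefore determines the Nash gap per stage of any block policy, re-solving or not, up to $2(B/L+\eps)$.

\begin{proof}
In Steps 1--3, $T=nL$ is finite, whatever $\beta$ is, and $H=H_T$. Write $x_t=x_1(t)$ and $a_t=a_1(t)$.

\emph{Step 1: a pathwise decomposition.} Fix $\bullet\in\{*,\gamma\}$. For $t=kL+s$, put
\[
\mu_t=\mu_s^k,\qquad Q_t=\beta^{kL}Q_s^{k,\bullet},\qquad V_t=\beta^{kL}V_s^{k,\bullet},\qquad V_t^+=\beta^{kL}V_{s+1}^{k,\bullet}.
\]
These objects are $\cF_{kL}$-measurable. Since $\theta=\lambda\beta^{kL}$,
\[
Q_t(x,a)=\beta^tc(x,a,\mu_t)+\cE_\lambda^{p(\cdot|x,a,\mu_t)}[V_t^+].
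\]
Define
\[
A_t=Q_t(x_t,a_t)-V_t(x_t),\qquad D_t=V_t^+(x_{t+1})-\cE_\lambda^{p(\cdot|x_t,a_t,e_t)}[V_t^+],\qquad w_t=\omega(d_{BL}(e_t,\mu_t)).
\]
By Lemma~\ref{lem:span}, $|A_t|\le B$, $|D_t|\le B$, and $\osc V_t^+\le\beta^tB$. Also $0\le w_t\le K+1$. We have
\[
V_t(x_t)-V_t^+(x_{t+1})+A_t+D_t=\beta^tc(x_t,a_t,\mu_t)+\cE_\lambda^{p(\cdot|x_t,a_t,\mu_t)}[V_t^+]-\cE_\lambda^{p(\cdot|x_t,a_t,e_t)}[V_t^+].
\]
By Lemma~\ref{lem:holder}(b), the right side is within $C_1\beta^tw_t$ of $\beta^tc(x_t,a_t,e_t)$, where $C_1=1+Be^{\Lambda B}$.

Over block $k$, the terms $V_t(x_t)-V_t^+(x_{t+1})$ telescope to $\beta^{kL}V_0^{k,\bullet}(x_{kL})$. Replacing $x_{kL}$ by $x_0$ in all blocks changes the total by at most $B\sum_{1\le k<n}\beta^{kL}$. This is at most $BH/L$, because $\beta^{kL}$ does not exceed any weight in block $k-1$. With $Z=C_1\sum_{t<T}\beta^tw_t$, we obtain
\begin{equation}\label{path}
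\Bigl|S_T-F_T^\bullet-\sum_{t<T}(A_t+D_t)\Bigr|\le Z+\frac{BH}L .
\end{equation}
The variables $F_T^\bullet$ and $F_T^\bullet\pm Z$ are functions of the empirical distributions. Their oscillations are at most $C_2H$, where $C_2=K+C_1(K+1)$.

\emph{Step 2: a change of measure.} We consider three cases.
\begin{itemize}
\item[(i)] $\bullet=\gamma$ and $\sigma=\pi$. Put $\xi_t=A_t+D_t$.
\item[(ii)] $\bullet=*$ and $\sigma$ is arbitrary. Put $\xi_t=D_t$, and note that $A_t\ge0$.
\item[(iii)] $\bullet=*$ and $\sigma$ applies a Borel minimizer of $Q_t(x_t,\cdot)$ (see Appendix~\ref{app:exist}). Put $\xi_t=D_t$, and note that $A_t=0$.
\end{itemize}
The definition of $D_t$ gives $\cE_\lambda^\sigma[D_t\,|\,\cF_t,a_t]=0$. In case (i), \eqref{dp} also gives $\cE_\lambda^\pi[A_t\,|\,\cF_t]=0$. Thus $\cE_\lambda^\sigma[\xi_t\,|\,\cF_t]=0$ in all three cases. Consequently $d\tilde P=\exp(\lambda\sum_{t<T}\xi_t)\,dP^\sigma$ defines a probability measure on $\cF_T$, and
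\begin{equation}\label{tilt}
\cE_\lambda^\sigma\Bigl[Y+\sum_{t<T}\xi_t\Bigr]=\cE_\lambda^{\tilde P}[Y]
\end{equation}
for bounded $\cF_T$-measurable $Y$. For $\lambda=0$, this holds because the $\xi_t$ have mean zero.

Given $\cF_t$, the pairs $(a_i(t),x_i(t+1))$ are independent under $P^\sigma$. The factor $e^{\lambda\xi_t}$ involves only the pair of Agent~1, and it lies in $[e^{-2\Lambda B},e^{2\Lambda B}]$. Under $\tilde P$ the pairs therefore remain conditionally independent, those of the other agents keep their laws, and the conditional law of $x_1(t+1)$ lies in $\cD_b$ with $b=2\Lambda B$. Proposition~\ref{prop:infl} gives
\begin{equation}\label{infl}
\bigl|\cE_\lambda^{\tilde P}[F_T^\bullet\pm Z]-\cE_\lambda^\pi[F_T^\bullet\pm Z]\bigr|\le\iota H,
\end{equation}
where
\[
\iota=\min\Bigl\{\frac{C_2}r+\frac{C_{r,b}T}{N|\lambda|H},\ C_2e^{C_2|\lambda|H}\bigl(e^{C_{2,b}T/N}-1\bigr)^{1/2}\Bigr\}.
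\]

\emph{Step 3: the prediction errors.} Put $Z_k=C_1\sum_{s<L}w_{kL+s}$ and $\bar z=C_1(K+1)L$. Then $0\le Z_k\le\bar z$ and $Z\le\sum_k\beta^{kL}Z_k$. Lemma~\ref{lem:lln} gives $E^\pi[Z_k|\cF_{kL}]\le C_1\kappa_N$. Since $e^v\le1+ve^{\bar v}$ for $0\le v\le\bar v$,
\[
E^\pi\bigl[e^{r\Lambda\beta^{kL}Z_k}\,\big|\,\cF_{kL}\bigr]\le\exp\bigl(r\Lambda\beta^{kL}e^{r\Lambda\bar z}C_1\kappa_N\bigr).
\]
Iterating over the blocks yields $\cE^\pi_{r\Lambda}[Z]\le C_1e^{r\Lambda\bar z}\kappa_NH$. By Lemma~\ref{lem:holder}(c),
\begin{equation}\label{pred}
\bigl|\cE_\lambda^\pi[F_T^\bullet\pm Z]-\cE_\lambda^\pi[F_T^\bullet]\bigr|\le\bigl(C_2/r+C_1e^{r\Lambda\bar z}\kappa_N\bigr)H.
\end{equation}

Combine \eqref{path}--\eqref{pred}. In cases (i) and (iii), $\cE_\lambda^\sigma[S_T]$ is within
\begin{equation}\label{total}
\Bigl(\frac BL+\iota+\frac{C_2}r+C_1e^{r\Lambda\bar z}\kappa_N\Bigr)H
\end{equation}
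of $\cE_\lambda^\pi[F_T^\bullet]$. In case (ii), it is at least $\cE_\lambda^\pi[F_T^*]$ minus this quantity. Hence \eqref{total} bounds the left sides of \eqref{red1} and \eqref{red2} for finite $T$.

\emph{Step 4: choice of constants.} If $\beta=1$, then $T=H$ and $N|\lambda|\ge R$, so $\iota\le C_2/r+C_{r,b}/R$.

If $\beta<1$, fix $\zeta\in(0,1/2)$ and truncate at the least multiple $T$ of $L$ with $\beta^T\le\zeta$. Both $S_\infty-S_T$ and $F_\infty^\bullet-F_T^\bullet$ lie in $[0,\zeta KH_\infty]$, so truncation adds an error of at most $\zeta KH_\infty$. With $C_3=L+\log(1/\zeta)$,
\[
T\le\frac{C_3}{1-\beta},\qquad\frac1{2(1-\beta)}\le H\le\frac1{1-\beta}.
\]
If $|\lambda|\ge1-\beta$, then $N|\lambda|\ge R/2$, and $\iota\le C_2/r+4C_{r,b}C_3/R$. Otherwise $|\lambda|H\le1$ and $T/N\le2C_3/R$, so
\[
\iota\le C_2e^{C_2}\bigl(e^{2C_{2,b}C_3/R}-1\bigr)^{1/2}.
\]
In every case $N\ge R/(\Lambda+1)$, so $\kappa_N$ is small when $R$ is large. Choose first $\zeta$ small, then $r$ large, and finally $R$ large.
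\end{proof}

\subsection{Existence of Approximate Nash Equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an integer $r\ge\max(2,4K/\eps)$, and set
\[
L_0=\lceil16B/\eps\rceil,\qquad\Lambda_0=\max\{1,\,4\log(M_r/\delta)/\eps\}.
\]
For $L\ge L_0$ and $\Lambda\ge\Lambda_0$, take $R$ from Theorem~\ref{thm:red} with $\eps/16$ in place of $\eps$, and enlarge it so that $R\ge4KL/\eps$. Let $T=\infty$ if $\beta<1$, and let $T\ge R$ be finite if $\beta=1$. It suffices to prove
\begin{equation}\label{goal}
\cE_\lambda^\pi[S_T]\le\cE_\lambda^\sigma[S_T]+(\eta+\eps)H_T
\end{equation}
for deterministic $\bx(0)$. The tower property extends \eqref{goal} to any initial law, and for $\beta=1$ we then let $T\to\infty$.

Suppose first that $|\lambda|\le\Lambda$. If $T$ is infinite or a multiple of $L$, the re-solving property gives
\[
F_T^\gamma\le F_T^*+\eta H_L\sum_{k<T/L}\beta^{kL}=F_T^*+\eta H_T.
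\]
Theorem~\ref{thm:red} now gives \eqref{goal} with $\eps/4$ in place of $\eps$. For $\beta=1$ and general $T$, rounding $T$ down to a multiple of $L$ costs at most $KL\le\eps T/4$.

Suppose next that $|\lambda|>\Lambda$. If $\beta<1$, then $t_0$ is finite, and $\lambda'=\lambda\beta^{t_0}$ satisfies $\beta\le|\lambda'|\le\Lambda$. Thus $N(|\lambda'|+1-\beta)\ge N\ge R$, and the preceding case applies from time $t_0$. Put $W=\cE_\lambda^\pi[S_\infty-S_{t_0}|\cF_{t_0}]$, which is a function of $\bx(t_0)$. If $\beta=1$, replace $t_0$ by $T$ and put $W=0$. In both cases, define
\[
Y=\sum_{t<t_0}\beta^t\min_ac(x_1(t),a,e_t)+W\in[0,KH_T].
\]
By the tower property,
\[
\cE_\lambda^\pi[S_T]=\cE_\lambda^\pi[Y],\qquad\cE_\lambda^\sigma[S_T]\ge\cE_\lambda^\sigma[Y]-(\eta+\eps/4)H_T.
\]
The variable $Y$ is a function of $\bx(0),\dots,\bx(t_0)$. Given the past configurations, the laws of the next one under $\pi$ and under $\sigma$ are products. They differ only in the factor of Agent~1, which lies in $\cD_0$ in both cases. Each step therefore contributes a factor of at most $M_r^r\delta^{1-r}\le(M_r/\delta)^r$ to $\Phi_r$, in either direction. By Lemma~\ref{lem:holder}(a),
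\[
\bigl|\cE_\lambda^\pi[Y]-\cE_\lambda^\sigma[Y]\bigr|\le\frac{KH_T}r+\frac{t_0}{|\lambda|}\log\frac{M_r}\delta\le\frac\eps2H_T.
\]
The last inequality uses $1/|\lambda|<\beta^t/\Lambda$ for $t<t_0$. This proves \eqref{goal}.
\end{proof}

\section{Sharpness of the Conditions}\label{sec:sharp}

\subsection{The Threshold}

Let $\sX=\{0,1\}$ and $\sA=[0,1/20]$. Identify $\mu\in\cP(\sX)$ with $m=\mu(\{1\})$, and let $\varphi(m)$ be the point of $I=[1/10,9/10]$ nearest to $m$. Consider
\begin{equation}\label{example}
p(1|x,a,\mu)=\varphi(m)+a,\qquad c(x,a,\mu)=a^2+1-\varphi(m).
\end{equation}
Assumption~\ref{as} holds. The cost does not depend on the agent's own state. Hence, against any flow and for any horizon, $\lambda$, and $\beta$, the only optimal action in the mean-field game is $0$. Let $\pi^\circ$ always play $0$. Every mean-field equilibrium policy, and every re-solving policy with $\eta=0$, plays as $\pi^\circ$ does.

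\begin{theorem}\label{thm:sharp}
Consider the game \eqref{example}. For every $R>0$ there are $a\in\sA$, $\eps>0$, and $N_0$ with the following property. If $N\ge N_0$ and $N(|\lambda|+1-\beta)\le R$, then the constant action $a$ improves on $\pi^\circ$ by at least $\eps$ per stage against $\pi^\circ$, for every initial law.
\end{theorem}

\begin{proof}
Let Agent~1 play the constant $a$, and put $m_t=e_t(\{1\})$ and $y_t^a=\varphi(m_t)$. This is a Markov chain on $I$. Given $y_t^a=y$, $Nm_{t+1}$ is a sum of independent Bernoulli variables, $N-1$ with mean $y$ and one with mean $y+a$. We generate all these chains from the same uniform variables. The paths are then nondecreasing in $a$ and in the starting point.

\emph{Step 1: Agent~1 moves the population in time of order $N$.} Start $y^a$ and $y^0$ at the same point, and put $d_t=E[y_t^a-y_t^0]\ge0$. We claim that there is an absolute constant $c_0>0$ such that, for $a>0$ and $N\ge N_0(a)$,
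\begin{equation}\label{move}
\sum_{t<6N}d_t\ge c_0aN
\end{equation}
from every starting point. Write $\cL g(y)=\frac12y(1-y)g''(y)$. For smooth $g$, Taylor's formula gives
\begin{equation}\label{taylor}
E[g(m_{t+1})\,|\,y_t^a=y]=g(y)+\frac{\cL g(y)+ag'(y)}N+O(N^{-3/2}),
\end{equation}
uniformly in $y$ and $a$.

Fix a smooth nondecreasing $f$ that is constant on $[0,0.1]$ and on $[0.9,1]$, with $f'\ge1$ on $[0.15,0.85]$. Let $h(y)=y^2(1-y)^2$. Then $f\circ\varphi=f$, $h\circ\varphi\ge h$, and $0\le h\le1/16$. With $z=y(1-y)$, we have $\cL h=z(1-6z)$. This is at least $1/40$ on $I\setminus[0.15,0.85]$, and at least $-1/8$ everywhere. Thus $\cL h+f'\ge1/40$ on $I$. Summing \eqref{taylor} with $g=h$ and action $0$ gives, for $5N\le n<6N$,
\[
\frac1N\sum_{t<n}Ef'(y_t^0)\ge\frac n{40N}-\frac1{16}-O(N^{-1/2})\ge\frac1{16}-O(N^{-1/2}).
\]
Let $C$ be a common Lipschitz constant of $f$ and of the functions $\cL f+af'$, $a\in\sA$. Sum \eqref{taylor} with $g=f$ for both chains and subtract. This gives
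\[
Cd_n+\frac CN\sum_{t<n}d_t\ge\frac aN\sum_{t<n}Ef'(y_t^0)-O(N^{-1/2})\ge\frac a{16}-O(N^{-1/2}).
\]
Averaging over $5N\le n<6N$ proves \eqref{move} with $c_0=1/(64C)$.

\emph{Step 2: the exponential weights are comparable.} Let $T$ be a multiple of $6N$. Define
\[
W_t(y)=\cE_\lambda\Bigl[\sum_{t\le j<T}\beta^j(1-y_j^0)\Bigm|y_t^0=y\Bigr],
\]
with $W_t=0$ for $t\ge T$. The function $W_t$ is nonincreasing. The chain is homogeneous and the weights $\beta^j1_{\{j<T\}}$ are nonincreasing, so $0\le W_t-W_{t+s}\le s$.

Let $\tau$ be the time that $y^0$ needs to reach $9/10$. Put $v_0=y_0^0$ and $v_j=\max(m_j,1/10)$ for $j\ge1$. For $j<\tau$ we have $v_j=y_j^0$, and
\[
E[v_{j+1}^2|\cF_j]\ge E[m_{j+1}^2|\cF_j]\ge v_j^2+0.09/N.
\]
Optional stopping gives $E\tau\le12N$, so $P(\tau\le24N)\ge1/2$. By symmetry, the same holds for the endpoint $1/10$.

If $\lambda>0$, the strong Markov property at the hitting time of $1/10$ gives $e^{\lambda W_t(y)}\ge\frac12e^{\lambda(\max W_t-24N)}$. If $\lambda<0$, the hitting time of $9/10$ gives $e^{\lambda W_t(y)}\ge\frac12e^{\lambda(\min W_t+24N)}$. Since $N|\lambda|\le R$, in all cases
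\begin{equation}\label{harnack}
|\lambda|\osc W_t\le24R+1 .
\end{equation}

\emph{Step 3: the gain in one block.} Start both chains at $y$ at a time $t<T$ that is a multiple of $6N$. With sums over $t\le j<t+6N$, put
\[
Y^a=\sum_j\beta^j(1-y_j^a)+W_{t+6N}(y^a_{t+6N}),\qquad D=\sum_j\beta^j(y_j^a-y_j^0)\ge0.
\]
Then $Y^a\le Y^0-D$ and $\cE_\lambda[Y^0]=W_t(y)$. By \eqref{harnack}, $|\lambda|\osc(Y^0-uD)\le36R+1$ for $0\le u\le1$. Therefore
\[
\cE_\lambda[Y^0]-\cE_\lambda[Y^0-D]=\int_0^1\frac{E[De^{\lambda(Y^0-uD)}]}{E[e^{\lambda(Y^0-uD)}]}\,du\ge e^{-36R-1}E[D].
\]
For large $N$, $\beta^{6N}\ge(1-R/N)^{6N}\ge e^{-7R}$. So \eqref{move} gives $E[D]\ge\beta^te^{-7R}c_0aN$. With $c_R=c_0e^{-43R-1}/6$, we conclude that
\[
\cE_\lambda[Y^a]\le W_t(y)-c_Ra\sum_j\beta^j .
\]

Apply this inequality backward over the blocks, and add the cost of the action. The constant action $a$ lowers $\cE_\lambda[S_T]$ by at least $(c_Ra-a^2)H_T$. Take $a=\min(c_R/2,1/20)$ and $\eps=c_Ra/2$, and let $T\to\infty$. Restricting $T$ to multiples of $6N$ does not change the upper limits that define $J$.
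\end{proof}

\begin{corollary}\label{cor:iff}
For sequences $\lambda_N\in\R$ and $\beta_N\in(0,1]$, the following are equivalent.
\begin{itemize}
\item[(i)] $N(|\lambda_N|+1-\beta_N)\to\infty$.
\item[(ii)] For every game satisfying Assumption~\ref{as}, there are $L_N$, $\Lambda_N$, and $\eps_N\to0$ such that every $(L_N,0,\Lambda_N)$-re-solving policy is an $\eps_N$-Nash equilibrium of the $N$-agent game with parameters $(\lambda_N,\beta_N)$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (i), apply Theorem~\ref{thm:main} with $\eps=1/j$, and let $j$ increase slowly enough with $N$. If (i) fails, apply Theorem~\ref{thm:sharp} along a subsequence.
\end{proof}

\subsection{The Need to Observe the Population}

The local Markov policies used in \cite{SBR} cannot replace re-solving policies in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:local}
There is a game with two states and two actions, satisfying Assumption~\ref{as}, with i.i.d.\ initial states and a unique discounted mean-field equilibrium, for which the following holds. Fix $\lambda>0$, and let $N\to\infty$ with $N(1-\beta_N)\to0$. Whatever the other agents do, every local Markov policy has cost at least $1/4-o(1)$, while some public policy has cost $0$. The mean-field equilibrium policy has cost $1-o(1)$, while some local Markov policy has cost at most $\lambda^{-1}\log\frac{1+e^\lambda}2<1$.
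\end{proposition}

\begin{proof}
Let $\sX=\sA=\{0,1\}$ and $m=\mu(\{1\})$, and let the initial states be Bernoulli with mean $1/4$. Let $p(1|x,a,\mu)$ equal $1/4$ for $m\le0.6$ and $3/4$ for $m\ge0.7$, with linear interpolation. Put
\[
c(x,0,\mu)=\min\{1,20(m-0.65)_+\},\qquad c(x,1,\mu)=\min\{1,20(0.65-m)_+\}.
\]
The mean-field flow stays at $1/4$, so the equilibrium policy always plays $0$. One of the two costs always vanishes. Hence an agent who observes $e_t$ can pay nothing, and independent fair coin tosses cost at most $\lambda^{-1}\log\frac{1+e^\lambda}2$.

Let $P$ be the law of the game up to time $T$. Let $Q_-$ and $Q_+$ be the laws under which the actions follow the same policies, but each new configuration, and the initial one, is drawn afresh with i.i.d.\ Bernoulli entries of mean $1/4$ and $3/4$, respectively. By Hoeffding's inequality, $Q_-(m_t>0.6)$ and $Q_+(m_t<0.7)$ are at most $u_N=e^{-N/200}$. Outside these events, the transition agrees with that of $P$. The likelihood ratio of any one step is at most $3^N$. Thus the relative entropy of $Q_\pm$ with respect to $P$ is at most $N(1+Tu_N)\log3$. The variational formula for relative entropy gives
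\[
\cE_\lambda^P[S_T]\ge E^{Q_\pm}[S_T]-\lambda^{-1}N(1+Tu_N)\log3 .
\]
Take $T=\lceil N/(1-\beta)\rceil$ if $\beta<1$, so that $\beta^T\le e^{-N}$, and let $T\to\infty$ if $\beta=1$. The last term is then $o(1)$ per stage.

The expected cost at time $t$ is at least $Q_+(a_1(t)=0)-u_N$ under $Q_+$, and at least $Q_-(a_1(t)=1)-u_N$ under $Q_-$. For a local Markov policy these two probabilities add up to at least $1/2$, because the two laws of $x_1(t)$ are at total variation distance $1/2$. Averaging the two bounds gives $J\ge1/4-o(1)$. For the policy that always plays $0$, the bound from $Q_+$ gives $J\ge1-o(1)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Under Assumption~\ref{as}, periodically recomputed mean-field equilibria are approximate Nash equilibria for the cost per stage when $N$ and $N(|\lambda|+1-\beta)$ are large, and this condition cannot be weakened for the class as a whole. In particular, for every $\lambda\ne0$, large games with the risk-sensitive average cost have approximate equilibria whose description does not grow with the population.

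Three questions remain. One is to find the best rate of convergence for Lipschitz data. Another is to replace the one-step minorization by a drift condition, which would allow unbounded dynamics. The third is to identify the right limiting game below the threshold, where a single agent can steer the population.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

The set $\cD_0$ is tight, since $\nu(E)\le M_2\rho(E)^{1/2}$ for $\nu\in\cD_0$. It is weakly closed, since it is described by the inequalities $\delta\rho(f)\le\nu(f)\le M_r\|f\|_{L^{r/(r-1)}(\rho)}$ for bounded continuous $f\ge0$. Hence it is compact.

(a) The fixed-point argument is that of \cite{JR,SBR}. We use the fact that $(z,\xi)\mapsto\int f(z,y)\,\xi(dy)$ is continuous when $f$ is bounded and continuous. By backward induction and compactness of $\sA$, the functions $Q_s^*$ and $V_s^*$ are jointly continuous in their arguments and the flow $(\mu_0,\dots,\mu_{L-1})$. In particular, $Q_s^*(x,\cdot)$ has a minimizer that is Borel in $x$ and the flow \cite[Proposition~7.33]{BS}.

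Write $\bar\nu$ for the $\sX$-marginal of $\nu\in\cP(\sX\times\sA)$. Let $\Xi(m)$ be the compact convex set of tuples $\boldsymbol\nu=(\nu_0,\dots,\nu_{L-1})$ with $\bar\nu_0=m$ and $\bar\nu_s\in\cD_0$ for $s\ge1$. Let $\Gamma(\boldsymbol\nu)$ consist of those $\boldsymbol\xi\in\Xi(m)$ for which
\[
\bar\xi_{s+1}=\int p(\cdot|x,a,\bar\nu_s)\,\nu_s(dx,da)\quad(s<L-1),\qquad\int(Q_s^*-V_s^*)\,d\xi_s=0\quad(s<L),
\]
where the values are computed against $(\bar\nu_s)$. The set $\Gamma(\boldsymbol\nu)$ is convex, and the Borel minimizers show that it is nonempty. Its defining conditions are closed jointly in $(m,\boldsymbol\nu,\boldsymbol\xi)$. The Kakutani--Fan--Glicksberg theorem \cite[Corollary~17.55]{AB} gives a fixed point for each $m$.

The set of pairs $(m,\boldsymbol\nu)$ with $\boldsymbol\nu$ a fixed point is closed and has nonempty compact sections. A Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel selector \cite[Theorem~18.18]{Kechris}. Choose one, and disintegrate $\nu_s^m=\bar\nu_s^m(dx)\gamma_s^m(da|x)$ with kernels that are Borel in $(m,x)$ \cite[Proposition~7.27]{BS}. Wherever $\gamma_s^m(\cdot|x)$ is not carried by the minimizers of $Q_s^*(x,\cdot)$, replace it by the Borel minimizer. For each $m$ this affects only a $\bar\nu_s^m$-null set. The resulting plan generates the flow $(\bar\nu_s^m)$, and $V_s^\gamma=V_s^*$ by backward induction.

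(b) Fix a plan $\gamma'$ with $L-1$ stages. We claim that $\sup_x(V_0^{\gamma'}-V_0^*)(x)$ is continuous in the initial distribution on $\cD_0$. Densities in $\cD_0$ are bounded in $L^2(\rho)$, where bounded continuous functions are dense. Weak convergence in $\cD_0$ therefore implies convergence on every bounded Borel function. By Assumption~\ref{as}(b) and forward induction, the flows generated by $\gamma'$ converge in the same sense. By Lemma~\ref{lem:holder}(b) and backward induction, both value functions converge uniformly. This proves the claim.

By (a) and compactness, finitely many plans with $L-1$ stages suffice to make this supremum less than $B$ at every point of $\cD_0$. Fix $a_0\in\sA$. Given $m$, let $\gamma=\gamma^m$ play $a_0$ at stage $0$. Let it then follow the first of these plans that works at
\[
\mu_1=\int p(\cdot|x,a_0,m)\,m(dx)\in\cD_0.
\]
This family is Borel and finite. Since $\beta=1$, we have $V_1^\gamma\le V_1^*+B$. By Lemma~\ref{lem:span},
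\[
V_0^\gamma(x)=Q_0^\gamma(x,a_0)\le Q_0^*(x,a_0)+B\le V_0^*(x)+2B.
\]
As $H_L=L$, this proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:lln}}\label{app:lln}

Put
\[
\Delta_s=\sup E|e_s(f)-\mu_s(f)|,\qquad\Omega_s=\sup E\,\omega(d_{BL}(e_s,\mu_s)).
\]
The suprema are over initial configurations of $N$ agents, over plans, and, in the first case, over Borel $f:\sX\to[0,1]$. Clearly $\Delta_0=\Omega_0=0$. We show by induction on $s$ that both tend to zero as $N\to\infty$.

Let $f_\mu(x)=\iint f(y)\,p(dy|x,a,\mu)\,\gamma_s(da|x)$. Given $\cF_s$, $e_{s+1}(f)$ is an average of $N$ independent $[0,1]$-valued variables, with conditional mean $e_s(f_{e_s})$. Moreover, $|f_{e_s}-f_{\mu_s}|\le\omega(d_{BL}(e_s,\mu_s))$, and $f_{\mu_s}$ is a deterministic Borel function with values in $[0,1]$. Hence
\[
\Delta_{s+1}\le N^{-1/2}+\Omega_s+\Delta_s .
\]

It remains to show that $\Delta_s\to0$ implies $\Omega_s\to0$ for $s\ge1$. Given $\zeta>0$, partition $\sX$ into Borel sets $E_0,\dots,E_n$, where $E_1,\dots,E_n$ have diameter at most $\zeta$ and $M_2\rho(E_0)^{1/2}\le\zeta$. Since $\mu_s\in\cD_0$, we have $\mu_s(E_0)\le\zeta$. Approximating a bounded Lipschitz function by a constant on each of $E_1,\dots,E_n$, and by zero on $E_0$, gives
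\[
d_{BL}(e_s,\mu_s)\le4\zeta+\sum_{j=0}^n|e_s(E_j)-\mu_s(E_j)| .
\]
By Markov's inequality, for every $u>0$,
\[
\Omega_s\le\omega(u)+\frac{K+1}u\bigl(4\zeta+(n+1)\Delta_s\bigr).
\]
Let $N\to\infty$, then $\zeta\to0$, and then $u\to0$. The lemma holds with $\kappa_N=\sum_{s<L}\Omega_s$. \qed

\end{document}
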